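\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title{What Belief Samples Teach When Some Agents Are Wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the social learning rule of JafariNodeh, Ajorlou, and Jadbabaie, in which agents announce samples from their beliefs and pool a private Bayesian belief geometrically with their neighbors' sample counts. The rule is known to find the true state when every signal model is correct. We ask what it does when some models are wrong, so that private evidence leads different agents to reject different states. On every network, and for any number of states, we prove that all sample counts almost surely follow deterministic power laws, up to bounded factors. The exponents are the unique solution of a piecewise linear equation. They depend on which states each agent rejects, but not on the strength of her evidence. We deduce a random walk criterion for learning in the presence of misled agents. We also show that beliefs converge for almost all weights on every graph, and for all weights when there are two states. The exceptional weights cannot be removed: we construct a strongly connected network with three states and a single misled agent, in which a correctly specified agent's belief in the true state oscillates forever with probability one. The power laws thus hold even where the mean dynamics has no stable equilibrium. Their proof shows that the network contracts the gain from switching between states over time.
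\end{abstract}

\section{Introduction and related work}

Non-Bayesian social learning asks whether simple rules for combining opinions can aggregate dispersed evidence. When agents exchange whole belief vectors, linear and log-linear rules both succeed on strongly connected networks, provided that someone can tell each false state from the true one \cite{JMST,MTJ}.

The effect of wrong signal models is well understood for the log-linear rule. An isolated Bayesian concentrates on the states that fit her data best in Kullback--Leibler (KL) divergence \cite{Berk}. The authors of \cite{NOU} show that a network does the same with the sum of its members' divergences. The work in \cite{RC} obtains a weighted version for agents who also exchange their likelihoods. In both cases conflicting evidence ends in consensus, and one agent with sufficiently extreme likelihoods can dictate the result. Misspecification can also produce cycles when actions affect the data \cite{Nyarko}. Private data will be exogenous here.

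Communication by samples was studied in \cite{SAJ}, where a linear rule was shown to fail. The work closest to ours is \cite{JAJ}. It restores learning by having agents count their neighbors' past samples and pool the counts geometrically. Its proof depends on there being a state that nobody rejects. The count of that state is bounded from below first, and every other count is then compared with it. One misled agent is enough to remove this common reference.

The counts form a system of interacting urns. Convergence in such systems is often obtained from a Lyapunov function for the mean dynamics \cite{BBCL,PR}; see \cite{CH,Qin} for weak reinforcement on countable graphs. Those results concern counts on the linear scale. Here counts of many different polynomial orders influence one another, and the rescaled mean dynamics can be unstable.

In this paper, we determine the long-run behavior of the rule of \cite{JAJ} under misspecification. Theorem~\ref{thm:power} gives the almost sure order of every count and of every belief in an unrejected state. Corollary~\ref{cor:walk} turns this into a criterion for learning, which contains the theorem of \cite{JAJ} as the case with no misled agents. Theorem~\ref{thm:generic} proves convergence of beliefs for almost all weights, and Theorem~\ref{thm:cycle} shows that convergence can fail otherwise.

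\section{Mathematical model}

There are agents $i\in[n]$ and a set $\Theta$ of $m$ states. Agent $i$ has positive likelihoods $l_i(\cdot|\theta)$ on a finite signal space. Her signals $\omega_{i1},\omega_{i2},\dots$ are i.i.d.\ with an arbitrary law $f_i$, and her private belief is
\[
\mu^P_{it}(\theta)\propto\prod_{\tau\le t}l_i(\omega_{i\tau}|\theta).
\]
The setting of \cite{JAJ} is the case $f_i=l_i(\cdot|\theta^*)$ for all $i$, where $\theta^*$ is the true state.

The network is a row-stochastic matrix $A=(a_{ij})$ with positive diagonal. Agent $i$ observes the agents in $\mathcal N_i=\{j\ne i:a_{ij}>0\}$. We make no connectivity assumption, and we put
\[
\gamma:=\max_i(1-a_{ii})<1 .
\]
Let $c_{jt}\in\Theta$ be the action of agent $j$ in round $t$. The counts available in round $t$ are
$n_{jt}(\theta)=1+\sum_{\tau<t}\mathbf 1\{c_{j\tau}=\theta\}$.
Agent $i$ forms the belief
\begin{equation}\label{eq:rule}
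\mu_{it}(\theta)\propto\mu^P_{it}(\theta)^{a_{ii}}\prod_{j\in\mathcal N_i}n_{jt}(\theta)^{a_{ij}}
\end{equation}
and draws $c_{it}\sim\mu_{it}$ using fresh independent randomness. Replacing the counts by empirical frequencies, as in \cite{JAJ}, gives the same belief.

\begin{definition}
The \emph{list} of agent $i$ is
\[
\Theta_i:=\arg\min_{\theta}D_{\rm KL}\big(f_i\,\|\,l_i(\cdot|\theta)\big).
\]
A pair $(i,\theta)$ is \emph{live} if $\theta\in\Theta_i$, and \emph{dead} otherwise. Agent $i$ is \emph{sound} if $\theta^*\in\Theta_i$, and \emph{misled} otherwise.
\end{definition}

\begin{assumption}\label{as:list}
The states in $\Theta_i$ all have the same likelihood $l_i(\cdot|\theta)$.
\end{assumption}

We assume this throughout. It is automatic for a correctly specified agent, and it allows any family of nonempty lists. It only excludes exact ties in divergence between different likelihoods, under which even an isolated Bayesian's belief need not settle \cite{Berk}.

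\section{Model discussion and preliminaries}

As in \cite{SAJ,JAJ}, agent $i$ \emph{learns} if $\mu_{it}(\theta^*)\to1$. We write $x_t\asymp y_t$ if $x_t/y_t$ stays between two positive finite constants, which may be random.

For an array $x=(x_i(\theta))$ and $s\ge0$, define
\begin{align*}
(Bx)_i(\theta)&:=\sum_{j\in\mathcal N_i}a_{ij}x_j(\theta),\qquad
M_i(x):=\max_{\theta\in\Theta_i}(Bx)_i(\theta),\\
T_s(x)_i(\theta)&:=\mathbf 1\{\theta\in\Theta_i\}\big(s+(Bx)_i(\theta)-M_i(x)\big).
\end{align*}
If the counts grow like $t^{v_i(\theta)}$, then \eqref{eq:rule} gives a live pair a belief of order $t^{(Bv)_i(\theta)-M_i(v)}$. Summing over time suggests the equation
\begin{equation}\label{eq:fix}
v=T_1(v).
\end{equation}
To solve it we use a norm modeled on Hilbert's projective metric. Let $\|x\|$ be the maximum over $i$ of the length of the smallest interval that contains $0$ and all the entries $x_i(\theta)$. It dominates the supremum norm.

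\begin{lemma}\label{lem:static}
We have $\|T_s(x)-T_s(x')\|\le\gamma\|x-x'\|$. Equation \eqref{eq:fix} has a unique solution $v$. It satisfies $T_s(sv)=sv$ and $\max_\theta v_i(\theta)=1$, and $1-\gamma\le v_i(\theta)\le1$ on live pairs.
\end{lemma}

\begin{proof}
Fix $i$. The numbers $(B(x-x'))_i(\theta)$ lie in an interval $I$ of length at most $\gamma\|x-x'\|$, and so does $\zeta=M_i(x)-M_i(x')$. Thus $I-\zeta$ contains $0$ and every entry of $T_s(x)_i-T_s(x')_i$. This proves the contraction. The map $T_1$ preserves the arrays with entries in $[0,1]$, so $v$ is such an array. The other claims follow from the definition of $T_s$.
\end{proof}

Lemma~\ref{lem:static} does not by itself control the process. A count remembers the past time at which its state was most heavily sampled, and this time differs between states. Bounding the numerator and denominator of \eqref{eq:rule} separately replaces $\gamma$ by $2\gamma$, which is useless once some $a_{ii}\le1/2$. The difficulty is real: Lemma~\ref{lem:unstable} gives a network in which small deviations from the power laws are amplified.

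\section{Main Results}

\subsection{Counts cannot grow abruptly}

We first reduce the problem to a deterministic one. For a positive array $y$ and a live pair $(i,\theta)$, put
\[
F_i(y)(\theta):=\frac{\prod_{j\in\mathcal N_i}y_j(\theta)^{a_{ij}}}{\sum_{\theta'\in\Theta_i}\prod_{j\in\mathcal N_i}y_j(\theta')^{a_{ij}}}.
\]
Let $y_{it}(\theta):=1+\sum_{\tau<t}\mu_{i\tau}(\theta)$ for live pairs. For dead pairs, let $y_{it}(\theta):=\lim_{\tau}n_{i\tau}(\theta)$, which does not depend on $t$.

\begin{lemma}\label{lem:path}
Almost surely, the beliefs of dead pairs decay exponentially and their counts are eventually constant. For live pairs, almost surely $y_{it}(\theta)\to\infty$, $n_{it}(\theta)/y_{it}(\theta)\to1$, and
\begin{equation}\label{eq:rec}
y_{i,t+1}(\theta)-y_{it}(\theta)=\mu_{it}(\theta)=(1+o(1))F_i(y_t)(\theta).
\end{equation}
\end{lemma}

\begin{proof}
All counts lie in $[1,t]$. For $\theta\notin\Theta_i$ and $\theta'\in\Theta_i$ we therefore have
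\[
\mu_{it}(\theta)\le t^\gamma\big(\mu^P_{it}(\theta)/\mu^P_{it}(\theta')\big)^{a_{ii}},
\]
which decays exponentially by the strong law of large numbers. For live pairs, Assumption~\ref{as:list} gives
\begin{equation}\label{eq:cond}
\mu_{it}(\theta)=\mu_{it}(\Theta_i)\,F_i(n_t)(\theta),
\end{equation}
and $F_i(n_t)(\theta)\ge t^{-\gamma}/m$ is not summable. By L\'evy's extension of the Borel--Cantelli lemma \cite[Thm.~12.15]{Williams}, a sum of indicators is finite when the sum of their conditional probabilities is finite, and is asymptotic to that sum otherwise. This gives the claims on the counts, and \eqref{eq:rec} follows from \eqref{eq:cond}.
\end{proof}

Until Theorem~\ref{thm:power}, we fix a sample path on which these conclusions hold. Constants may depend on the path.

\begin{lemma}\label{lem:speed}
Let $\rho_t$ be the maximum of $F_i(y_t)(\theta)/y_{it}(\theta)$ over live pairs. Then $\rho_t=O(1/t)$.
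\end{lemma}

\begin{proof}
Choose $\epsilon>0$ with $\gamma(1+\epsilon)<1-\epsilon$, and let $t$ be large. By \eqref{eq:rec}, each entry of $y$ is multiplied in round $t$ by a factor in $[1,1+(1+\epsilon)\rho_t]$. Each entry of $F$ is therefore multiplied by at most $1+\gamma(1+\epsilon)\rho_t$. If a live pair has $F/y=r$, its entry of $y$ is multiplied by at least $1+(1-\epsilon)r$. Since $r/(1+(1-\epsilon)r)$ increases with $r$,
\[
\rho_{t+1}\le\rho_t\,\frac{1+\gamma(1+\epsilon)\rho_t}{1+(1-\epsilon)\rho_t}.
\]
As $\rho_t\le1$, this gives
$\rho_{t+1}^{-1}-\rho_t^{-1}\ge\frac12\big(1-\epsilon-\gamma(1+\epsilon)\big)>0$.
\end{proof}

We now pass to dyadic times. For integers $s\ge0$, define the arrays
\[
L_s:=\log_2y_{2^s},\quad \delta_s:=L_s-sv,\quad \xi_s:=T_s(L_s)-sv .
\]
Thus $\delta_s$ measures how far the counts are from the predicted power laws, and $\xi_s$ does the same for the beliefs. Our goal is to bound $\delta_s$. Lemma~\ref{lem:static} gives $\|\xi_s\|\le\gamma\|\delta_s\|$. On live pairs,
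\begin{equation}\label{eq:xi}
\xi_{is}(\theta)=(B\delta_s)_i(\theta)-\zeta_{is},
\end{equation}
where $\zeta_{is}:=M_i(L_s)-M_i(sv)$ satisfies $|\zeta_{is}|\le\|\delta_s\|$.

\begin{lemma}\label{lem:dyadic}
There is $K<\infty$ such that the following hold for all $s$.
\begin{enumerate}
\item[(a)] All entries of $\delta_{s+1}-\delta_s$ and $\xi_{s+1}-\xi_s$ lie in $[-K,K]$.
\item[(b)] On live pairs, $\xi_{is}(\theta)\le\delta_{is}(\theta)+K$. On dead pairs, $\xi_{is}(\theta)=0$ and $\delta_{is}(\theta)$ is a constant in $[0,K]$.
\item[(c)] On live pairs,
$2^{\delta_{i,s+1}(\theta)}\le2^{\gamma-1}2^{\delta_{is}(\theta)}+K2^{\xi_{is}(\theta)}$.
\item[(d)] For every agent, $|\max_\theta L_{is}(\theta)-s|\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:rec} and Lemma~\ref{lem:speed}, the entries of $y_t$ vary by a bounded factor over $2^s\le t\le2^{s+1}$. Hence so do those of $F(y_t)$. Together with Lemma~\ref{lem:static}, this gives (a). On live pairs, the definition of $F$ gives
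\begin{equation}\label{eq:FT}
m^{-1}2^{T_s(L_s)_i(\theta)}\le2^sF_i(y_{2^s})(\theta)\le2^{T_s(L_s)_i(\theta)}.
\end{equation}
The middle term is $O(2^{L_{is}(\theta)})$ by Lemma~\ref{lem:speed}, which proves (b) for live pairs. For dead pairs (b) is immediate. For (c), sum \eqref{eq:rec} over $2^s\le t<2^{s+1}$, apply \eqref{eq:FT}, divide by $2^{(s+1)v_i(\theta)}$, and use $v_i(\theta)\ge1-\gamma$. Part (d) follows from $\sum_\theta n_{it}(\theta)=t+m-1$ and Lemma~\ref{lem:path}.
\end{proof}

\subsection{The network contracts the gain from switching states}

The normalization $\zeta_{is}$ in \eqref{eq:xi} is what costs the factor of two. We use a functional in which it telescopes. Its form is borrowed from the switching comparators of online learning \cite{HW}.

\begin{definition}
Fix integers $0\le s_0<s_1$. An \emph{$N$-schedule} $\pi$ consists of integers $s_0=r_0\le\dots\le r_N=s_1$, labels $\theta_1,\dots,\theta_N\in\Theta$, and a benchmark $\theta\in\Theta$. Its gain on a path $x=(x_s(\cdot))_s$ in $\mathbb R^\Theta$ is
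\[
R_\pi(x):=\sum_{l=1}^N\big(x_{r_l}(\theta_l)-x_{r_{l-1}}(\theta_l)\big)-x_{s_1}(\theta).
\]
Let $V_N$ be the maximum of $0$ and of $R_\pi(\delta_i)$ over all agents $i$ and all $N$-schedules $\pi$, where $\delta_i=(\delta_{is})_s$.
\end{definition}

\begin{lemma}\label{lem:switch}
There is $C<\infty$ such that, for all $s_0<s_1$ and $N,k\ge1$,
\begin{equation}\label{eq:upper}
V_N\le2K\gamma^k(s_1-s_0)+C2^kN+\frac{\|\delta_{s_0}\|}{1-\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and an $N$-schedule $\pi$. We construct a $2N$-schedule $\pi'$, using only states in $\Theta_i$, such that
\begin{equation}\label{eq:transfer}
R_\pi(\delta_i)\le R_{\pi'}(\xi_i)+CN .
\end{equation}
Consider an interval $[r,r']$ of $\pi$ with label $\theta\in\Theta_i$. Let $r^*$ maximize $\xi_{is}(\theta)$ over $s\in[r,r']$. Iterating (c) gives
\[
2^{\delta_{ir'}(\theta)}\le2^{\delta_{ir}(\theta)}+\frac{K}{1-2^{\gamma-1}}\,2^{\xi_{ir^*}(\theta)}.
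\]
Divide by $2^{\delta_{ir}(\theta)}$, and use (b) and $\xi_{ir^*}(\theta)\ge\xi_{ir}(\theta)$. For a constant $C_0\ge0$ depending only on $K$ and $\gamma$, we get
\begin{equation}\label{eq:piece}
\delta_{ir'}(\theta)-\delta_{ir}(\theta)\le\xi_{ir^*}(\theta)-\xi_{ir}(\theta)+C_0 .
\end{equation}
Next let $\theta'\in\Theta_i$ attain $M_i(L_{r'})$. We have $T_s(L_s)_i(\theta')\le s$ for all $s$, with equality at $s=r'$. Hence
\begin{equation}\label{eq:fill}
\xi_{ir'}(\theta')-\xi_{ir^*}(\theta')\ge(r'-r^*)(1-v_i(\theta'))\ge0 .
\end{equation}
In $\pi'$, give $[r,r^*]$ the label $\theta$ and $[r^*,r']$ the label $\theta'$. If instead the original label is outside $\Theta_i$, its increment is zero. We then take $r^*=r$ and label both pieces $\theta'$, and \eqref{eq:fill} still holds.

If the benchmark $\theta$ of $\pi$ is in $\Theta_i$, keep it. By (b), $-\delta_{is_1}(\theta)\le-\xi_{is_1}(\theta)+K$. Otherwise replace it by a state $\theta''$ with $v_i(\theta'')=1$, so that $-\delta_{is_1}(\theta)\le0\le-\xi_{is_1}(\theta'')$. Adding these bounds to \eqref{eq:piece} and \eqref{eq:fill} proves \eqref{eq:transfer} with $C=C_0+K$.

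The gain is linear in the path. On the path $\zeta_{is}$, which does not depend on the state, it equals $-\zeta_{is_0}$. So \eqref{eq:xi} gives
\[
R_{\pi'}(\xi_i)=\sum_{j\in\mathcal N_i}a_{ij}R_{\pi'}(\delta_j)+\zeta_{is_0}.
\]
Consequently,
\[
V_N\le\gamma V_{2N}+\|\delta_{s_0}\|+CN .
\]
By (a), $V_{N'}\le2K(s_1-s_0)+\|\delta_{s_0}\|$ for every $N'$. Iterating $k$ times and using this bound for $N'=2^kN$ yields \eqref{eq:upper}.
\end{proof}

Switching can therefore gain very little per unit of time. On the other hand, a large deviation forces some count to stall, and switching away from a stalled count gains at a fixed rate.

\begin{lemma}\label{lem:bounded}
We have $\sup_s\|\delta_s\|<\infty$.
\end{lemma}

\begin{proof}
Put $\kappa=(1-\gamma)/(8nm)$. Choose $k$ with $2K\gamma^k\le\kappa$, and then an integer $h$ with $C2^k+2K\le\kappa h$.

We claim that there is $D$ with the following property. If $s\ge h$ and $\|\delta_s\|>D$, then some live pair satisfies
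\begin{equation}\label{eq:stall}
\delta_{is}(\theta)-\delta_{i,s-h}(\theta)\le-(1-\gamma)h/2 .
\end{equation}
Indeed, $\|\delta_s-\xi_s\|>(1-\gamma)D$, and by (b) all entries of $\delta_s-\xi_s$ are at least $-K$. For large $D$, some entry therefore exceeds $(1-\gamma)D-K$, and by (b) it belongs to a live pair. By (a), this entry exceeds $D':=(1-\gamma)D-K-2Kh$ throughout $[s-h,s]$. Take $D$ so large that
\[
2^{\gamma-1}+K2^{-D'}\le2^{(\gamma-1)/2}.
\]
Then (c) gives \eqref{eq:stall}.

Now suppose that $\|\delta_{s_0+lh}\|>D$ for $l=1,\dots,N$. Put $s_1=s_0+Nh$ and split $[s_0,s_1]$ into $N$ blocks of length $h$. A single pair $(i,\theta)$ satisfies \eqref{eq:stall} on at least $N/(nm)$ blocks. Start with the schedule on these $N$ blocks whose labels and benchmark all equal $\theta$. Its gain on $\delta_i$ is $-\delta_{is_0}(\theta)$.

On each block $[s-h,s]$ where this pair satisfies \eqref{eq:stall}, change the label to a maximizer of $L_{is}(\cdot)$. By (d), the new increment is at least
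\[
(s-K)-(s-h+K)-h=-2K.
\]
Hence $V_N\ge4\kappa Nh-2KN-\|\delta_{s_0}\|$. Comparing with \eqref{eq:upper}, and using the choice of $k$ and $h$, we obtain
\[
Nh\le\frac{\|\delta_{s_0}\|}{\kappa(1-\gamma)} .
\]
So $\|\delta_s\|\le D$ for some $s$, and each such time is followed by another within $h+D/(\kappa(1-\gamma))$ steps. By (a), $\delta_s$ is bounded.
\end{proof}

\begin{theorem}\label{thm:power}
For any network and any lists, let $v$ be the solution of \eqref{eq:fix}. With probability one,
\begin{align*}
n_{it}(\theta)&\asymp t^{v_i(\theta)}&&\text{for all }i\text{ and all }\theta\in\Theta,\\
\mu_{it}(\theta)&\asymp t^{v_i(\theta)-1}&&\text{for all }i\text{ and all }\theta\in\Theta_i,
\end{align*}
and the remaining beliefs decay exponentially.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:bounded} and monotonicity in $t$ give $y_{it}(\theta)\asymp t^{v_i(\theta)}$. On live pairs, it follows that
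\[
F_i(y_t)(\theta)\asymp t^{(Bv)_i(\theta)-M_i(v)}=t^{v_i(\theta)-1}.
\]
Now apply Lemma~\ref{lem:path}.
\end{proof}

\subsection{Who learns the true state}

Put $\Theta_i^\infty:=\{\theta:v_i(\theta)=1\}$. By Theorem~\ref{thm:power}, agent $i$'s belief stays bounded away from zero on this deterministic set and vanishes elsewhere. She learns with probability one if $\Theta_i^\infty=\{\theta^*\}$, and with probability zero otherwise. The likelihoods enter only through the lists. In contrast with \cite{NOU,RC}, a misled agent cannot change these sets by having stronger evidence.

For $\theta\ne\theta^*$, consider a walk that moves from $i$ to $j\ne i$ with probability $a_{ij}$ and is killed with probability $a_{ii}$. Stop it at the first agent, possibly the initial one, whose list does not contain both $\theta^*$ and $\theta$. Let $P_i^+(\theta)$ be the probability that the walk from $i$ is stopped at an agent whose list contains $\theta^*$. Let $P_i^-(\theta)$ be the probability that it is stopped at one whose list contains $\theta$. Hitting probabilities play a similar role in linear models with stubborn agents \cite{ACFO}.

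\begin{corollary}\label{cor:walk}
If $P_i^+(\theta)>P_i^-(\theta)$ for all sound $i$ and all $\theta\ne\theta^*$, then all sound agents learn almost surely. If every misled agent's list is a single state, this condition is also necessary.
\end{corollary}

\begin{proof}
Pay the walk $1$ if it is stopped at a sound agent, $-v_j(\theta)$ if it is stopped at a misled agent $j$, and $0$ if it is killed. Let $d_i(\theta)$ be the expected payoff. Then $d_i(\theta)\ge P_i^+(\theta)-P_i^-(\theta)$, with equality when the misled agents have single-state lists.

Define $x_j=v_j$ for misled $j$. For sound $i$, put $x_i(\theta^*)=1$ and $x_i(\theta)=1-d_i(\theta)$ for $\theta\ne\theta^*$. By first-step analysis, these values are the unique solution, given the rows $x_j=v_j$, of
\[
x_i(\theta)=\mathbf 1\{\theta\in\Theta_i\}\big(1+(Bx)_i(\theta)-(Bx)_i(\theta^*)\big),\quad i\text{ sound}.
\]
If all $d_i(\theta)$ are positive for sound $i$, then $\theta^*$ attains $M_i(x)$, so $x_i=T_1(x)_i$ for these agents. Lemma~\ref{lem:static} gives $\|x-v\|\le\gamma\|x-v\|$. Thus $x=v$, and all sound agents learn.

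Conversely, if all sound agents learn, then $v$ solves the displayed system. Hence $d_i(\theta)=1-v_i(\theta)>0$ for all sound $i$ and $\theta\ne\theta^*$.
\end{proof}

Under the hypotheses of \cite{JAJ} we have $P_i^-=0<P_i^+$, which recovers their theorem.

\subsection{Convergence of beliefs for almost all weights}

When $\Theta_i^\infty$ has several elements, convergence of $\mu_{it}$ depends on the bounded factors in Theorem~\ref{thm:power}. Such ties can persist for all weights on a given graph. For example, an agent may observe only people who reject every state in her list.

\begin{definition}
Let $\theta,\theta'\in\Theta_i$ be distinct. Let $\mathcal C$ be the set of agents, including $i$, that can be reached from $i$ along paths on which every list contains both states. Agent $i$ \emph{can compare} $\theta$ and $\theta'$ if some member of $\mathcal C$ observes an agent whose list contains exactly one of them.
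\end{definition}

\begin{theorem}\label{thm:generic}
Fix the directed graph and the lists.
\begin{enumerate}
\item[(i)] For all weights $(a_{ij})_{j\in\mathcal N_i}$ outside the zero set of a nonzero polynomial, every $\mu_{it}$ converges almost surely. Its limit has support $\Theta_i^\infty$, and this set contains no two states that $i$ can compare.
\item[(ii)] If $m=2$, every $\mu_{it}$ converges almost surely for all weights.
\end{enumerate}
\end{theorem}

\begin{proof}
We first rule out ties between comparable states. For $w\in\prod_j\Theta_j$, replace $M_j(x)$ by $(Bx)_j(w_j)$ in the definition of $T_1$. The proof of Lemma~\ref{lem:static} shows that this affine map is a contraction, also when some edge weights are zero. Its fixed point $x^w$ is a rational function of the weights, and $v=x^w$ for some $w$.

Suppose that $i$ can compare $\theta$ and $\theta'$, and take a shortest path witnessing this, of length $\ell$. Give its edges weight $1/2$ and all other edges weight zero. Then $x_i^w(\theta)-x_i^w(\theta')=\pm2^{-\ell}$, so this rational function is not identically zero. Multiply the numerators of these finitely many functions. Off the zero set of the product, comparable states have different exponents.

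Next fix $\theta\ne\theta'$, and set
\begin{align*}
Q_{jt}&:=\frac{n_{jt}(\theta)}{n_{jt}(\theta')}\,t^{v_j(\theta')-v_j(\theta)},\\
\mathrm{osc}_j&:=\limsup_t\log Q_{jt}-\liminf_t\log Q_{jt}.
\end{align*}
Each $\mathrm{osc}_j$ is finite by Theorem~\ref{thm:power}. If $\theta,\theta'\in\Theta_i$, then \eqref{eq:fix} and \eqref{eq:rule} give
\begin{align}
v_i(\theta)-v_i(\theta')&=\sum_{j\in\mathcal N_i}a_{ij}\big(v_j(\theta)-v_j(\theta')\big),\label{eq:diff}\\
\frac{\mu_{it}(\theta)}{\mu_{it}(\theta')}\,t^{v_i(\theta')-v_i(\theta)}&=\prod_{j\in\mathcal N_i}Q_{jt}^{a_{ij}}.\label{eq:ratio}
\end{align}
If also $v_i(\theta)=v_i(\theta')$, the Stolz--Ces\`aro inequalities for $y_{it}(\theta)/y_{it}(\theta')$ yield
\begin{equation}\label{eq:osc}
\mathrm{osc}_i\le\sum_{j\in\mathcal N_i}a_{ij}\,\mathrm{osc}_j .
\end{equation}

For (i), take distinct $\theta,\theta'\in\Theta_i^\infty$. Agent $i$ cannot compare them. So any agent outside $\mathcal C$ who is observed from $\mathcal C$ has neither state in her list. Both of her exponents are zero and both counts freeze, so her oscillation is zero. Since $\gamma<1$, \eqref{eq:diff} forces $v_j(\theta)=v_j(\theta')$ throughout $\mathcal C$. Then \eqref{eq:osc} forces $\mathrm{osc}_j=0$ throughout $\mathcal C$. By \eqref{eq:ratio}, $\mu_{it}(\theta)/\mu_{it}(\theta')$ has a positive finite limit. This proves (i).

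For (ii), agents with a single-state list have oscillation zero. Inequality \eqref{eq:osc} holds for all other agents. Indeed, if $v_i(\theta)<v_i(\theta')=1$, then $\mu_{it}(\theta')\to1$ and $n_{it}(\theta')\sim t$. We then apply Stolz--Ces\`aro to $y_{it}(\theta)/\sum_{\tau<t}\tau^{v_i(\theta)-1}$. The opposite case is symmetric. Hence all oscillations vanish, and \eqref{eq:ratio} finishes the proof.
\end{proof}

\subsection{One misled agent can prevent convergence}

We now show that exceptional weights exist for $m=3$. A count of order $t^v$ reacts to its input with a lag of about $1/v$ in logarithmic time. A long chain of agents therefore delays two states by different amounts. An agent who compares these two states can see an input oscillation nearly doubled. We feed this comparison back into the input.

Let $\Theta=\{1,2,3\}$ and $\theta^*=3$. For $\alpha\in\{1,2\}$ write $\bar\alpha=3-\alpha$. Take an integer $k$ and $g\in(0,1)$, to be chosen below, and put
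\[
p=\tfrac35,\qquad q=\tfrac{11}{35},\qquad d=(p-q)g^k=\tfrac27g^k .
\]
The agents are listed below, with $\alpha\in\{1,2\}$ and $2\le l\le k$. Each keeps her remaining weight for herself.
\begin{center}
\begin{tabular}{lll}
agent & list & observes (weight)\\ \hline
$e$ & $\{3\}$ & all others ($1/n$ each)\\
$z$ & $\{1,2\}$ & $e$ ($1/2$)\\
$(\alpha,1)$ & $\Theta$ & $b_\alpha$ ($p$), $z$ ($q$)\\
$(\alpha,l)$ & $\Theta$ & $(\alpha,l-1)$ ($g$)\\
$b_{\bar\alpha}$ & $\{\bar\alpha,3\}$ & $(\alpha,k)$ ($g$)\\
$o$ & $\Theta$ & $b_1$ ($1/2$), $z$ ($d/2$)
\end{tabular}
\end{center}
The network is strongly connected. We take every agent except $z$ to be correctly specified, and give $e$ three distinct likelihoods. For $z$ we take $f_z=l_z(\cdot|1)=l_z(\cdot|2)\ne l_z(\cdot|3)$.

Substitution in \eqref{eq:fix} verifies that
\begin{gather*}
v_e=(0,0,1),\quad v_z=(1,1,0),\quad v_o=(1,\tfrac{1+d}2,1),\\
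v_{b_\alpha}(\alpha)=1-d,\qquad v_{b_\alpha}(3)=v_{(\alpha,l)}(\alpha)=1,\\
v_{(\alpha,l)}(\bar\alpha)=u_l:=1-g^{l-1}p(1-d),\\
v_{(\alpha,l)}(3)=w_l:=1-g^{l-1}(q-pd),
\end{gather*}
for $1\le l\le k$. Let $\mathcal P$ be the set of live pairs of agents other than $e$ and $o$. The smallest exponent in $\mathcal P$ is $u:=u_1$. It is attained only at the two pairs $((\alpha,1),\bar\alpha)$.

Put $Y_{it}(\theta)=n_{it}(\theta)t^{-v_i(\theta)}$, and let $Y_t$ be the vector of these values over $\mathcal P$. Fix values for the counts of the dead pairs. For $(i,\theta)\in\mathcal P$, define
\begin{align*}
\Pi_i(\theta)&:=\prod_{j\in\mathcal N_i}Y_j(\theta)^{a_{ij}},\\
\Psi_i(Y,\epsilon)(\theta)&:=\frac{\Pi_i(\theta)}{\sum_{\theta'\in\Theta_i}|\epsilon|^{(1-v_i(\theta'))/\beta}\,\Pi_i(\theta')}.
\end{align*}
Here dead entries of $Y$ take the fixed values, and $0^0=1$. Only pairs in $\mathcal P$ and dead pairs occur. We choose $\beta>0$ so small that every nonzero power of $|\epsilon|$ is at least $3$, which makes $\Psi$ a $C^2$ function.

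Let $Z_t=(Y_t,t^{-\beta})$. Whenever the dead counts have the fixed values,
\[
F_i(n_t)(\theta)=t^{v_i(\theta)-1}\Psi_i(Z_t)(\theta).
\]
The mean dynamics of $Z_t$ in logarithmic time is thus the vector field
\[
G(Y,\epsilon):=\Big(\big(\Psi_i(Y,\epsilon)(\theta)-v_i(\theta)Y_i(\theta)\big)_{\mathcal P},\,-\beta\epsilon\Big).
\]
Taking the fixed values to be the final dead counts, Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:avg}
Y_{it}(\theta)\sim t^{-v_i(\theta)}\sum_{\tau<t}\tau^{v_i(\theta)-1}\Psi_i(Z_\tau)(\theta).
\end{equation}

\begin{lemma}\label{lem:unstable}
There are $k$ and $g$ such that the following holds for all values of the dead counts. The field $G$ has a unique zero $Z^*=(Y^*,0)$ with $Y^*$ positive. Let $J=DG(Z^*)$, and let $P$ be the spectral projection of $J$ for the eigenvalues with positive real part. Then $P\mathbf e\ne0$, where $\mathbf e$ is the coordinate vector of the pair $((1,1),2)$.
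\end{lemma}

\begin{proof}
At a zero we have $\epsilon=0$. The coordinates of $z$ are then determined by the dead counts, and the other coordinates with exponent $1$ equal $1$. The equation for the ratio $Y_{(\alpha,1)}(\bar\alpha)/Y_{(\alpha,1)}(3)$ involves only these known values. This ratio determines the corresponding ratios down the chain, and hence $Y_{b_{\bar\alpha}}(\bar\alpha)$. The two values $Y_{b_\alpha}(\alpha)$ in turn determine both chains. This gives existence and uniqueness.

The span of the coordinates with exponent less than $1$ is invariant under $J$. On it, use the relative coordinates $x=(Y-Y^*)/Y^*$, and write $x_\alpha$ for $x_{b_\alpha}(\alpha)$. For $\theta\in\{\bar\alpha,3\}$ and $l\ge2$, the linearization is
\begin{align*}
\dot x_{(\alpha,1)}(\theta)&=v_{(\alpha,1)}(\theta)\big[-px_\alpha-x_{(\alpha,1)}(\theta)\big],\\
\dot x_{(\alpha,l)}(\theta)&=v_{(\alpha,l)}(\theta)\big[gx_{(\alpha,l-1)}(\theta)-x_{(\alpha,l)}(\theta)\big],\\
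\dot x_{\bar\alpha}&=(1-d)\big[gx_{(\alpha,k)}(\bar\alpha)-gx_{(\alpha,k)}(3)-x_{\bar\alpha}\big].
\end{align*}
It does not depend on the dead counts. Put
\begin{gather*}
U(\lambda)=\prod_{l=1}^k\frac{u_l}{u_l+\lambda},\qquad W(\lambda)=\prod_{l=1}^k\frac{w_l}{w_l+\lambda},\\
H(\lambda)=\frac{g^k(1-d)}{1-d+\lambda},\qquad \Lambda=pH(W-U).
\end{gather*}
Solving $(\lambda-J)x=u\mathbf e$ along the chains gives $x_2=HU+\Lambda x_1$ and $x_1=\Lambda x_2$. Hence
\[
x_2=\frac{HU}{1-\Lambda^2},
\]
where the denominator is not identically zero because $\Lambda(0)=0$. If $P\mathbf e=0$, then $(\lambda-J)^{-1}\mathbf e$ has no pole in $\operatorname{Re}\lambda>0$. Since $HU$ has no zeros, it suffices to find a solution of $\Lambda(\lambda)=1$ in that half-plane.

At $g=1$ the formulas give $u_l=4/7$ and $w_l=6/7$. So, as $k\to\infty$,
\[
\Lambda\Big(\frac{12\sigma}{7k}\Big)\longrightarrow\frac35\big(e^{-2\sigma}-e^{-3\sigma}\big)
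\]
locally uniformly in $\sigma\in\mathbb C$. Since $6/5>1$, there is $r\in(0,1)$ with $\frac35(r^2+r^3)=1$. The limit equals $1$ when $e^{-\sigma}=-r$, and such $\sigma$ has positive real part. By Hurwitz's theorem, $\Lambda=1$ has a solution with positive real part for some large $k$. A second application shows that, for this $k$, such a solution persists for $g<1$ close to $1$.
\end{proof}

Fix these $k$ and $g$. The next proof follows the approach to unstable equilibria in \cite{Pemantle,Benaim,RT}. We give it in full because the noise here comes from rare actions and has different orders in different coordinates.

\begin{lemma}\label{lem:noconv}
Almost surely, $Y_t$ does not converge.
\end{lemma}

\begin{proof}
\emph{Reduction.} A limit of $Y_t$ is positive by Theorem~\ref{thm:power}. By \eqref{eq:avg}, it must be the point $Y^*$ for the final dead counts. From any fixed time on, \eqref{eq:cond} lets us couple the counts with the Markov chain in which agents draw independently from $F_i(n_t)$. The two agree until someone acts outside her list, and such actions eventually cease. There are countably many starting times and counts. So it suffices to prove $\Prob(Z_t\to Z^*)=0$ for this chain, in which the dead counts are constant.

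\emph{A function that the flow does not decrease.} Translate $Z^*$ to $0$, and cut $G$ off away from $0$ so that it is $C^2$ with compact support. Let $\varphi_s$ be its flow, and let $\Phi=\varphi_{\log2}$.

The center-stable manifold theorem \cite[Thm.~III.7]{Shub} gives a $C^1$ map $\psi$ from a neighborhood of $0$ in $\ker P$ to $\operatorname{ran}P$. It has $\psi(0)=0$ and $D\psi(0)=0$, and its graph is locally invariant under $\Phi$. Put
\[
\chi(x)=Px-\psi(x-Px).
\]
The point $x'=x-\chi(x)$ lies on the graph. Therefore, as $x\to0$,
\[
\chi(\Phi x)=\chi(\Phi x)-\chi(\Phi x')=2^J\chi(x)+o(|\chi(x)|).
\]
Choose a norm in which $2^J$ strictly expands $\operatorname{ran}P$. Then
\begin{equation}\label{eq:expand}
|\chi(\Phi x)|\ge|\chi(x)|
\end{equation}
on a ball $\mathcal U$ about $0$. We take it small enough that $\chi$ is Lipschitz on $\mathcal U\cup\Phi(\mathcal U)$. Let $\Gamma_t$ be the event that $Z_\tau\in\mathcal U$ for all $\tau\ge t$ and $Z_\tau\to0$. We must show that $\Prob(\Gamma_T)=0$ for every $T$.

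\emph{Size of the noise.} While $Z_\tau\in\mathcal U$,
\[
Z_{\tau+1}=\varphi_{\log(1+1/\tau)}(Z_\tau)+\Delta_\tau+O(\tau^{-2}).
\]
The martingale difference $\Delta_\tau$ has zero $\epsilon$-coordinate, and its other entries are
\[
(\tau+1)^{-v_i(\theta)}\big(\mathbf 1\{c_{i\tau}=\theta\}-F_i(n_\tau)(\theta)\big).
\]
It is $O(\tau^{-u})$, and its conditional second moment is $O(\tau^{-1-u})$.

Start the chain in $\mathcal U$ at time $t$. If it leaves $\mathcal U$, let it follow the flow without noise from then on. This does not change $\Gamma_t$. Telescoping $\varphi_{\log(2t/\tau)}(Z_\tau)$ gives
\begin{equation}\label{eq:tel}
\eta_t:=Z_{2t}-\Phi(Z_t)=\sum_{\tau=t}^{2t-1}\big[A_\tau\Delta_\tau+O(|\Delta_\tau|^2+\tau^{-2})\big].
\end{equation}
Here $A_\tau$ is the derivative of $\varphi_{\log(2t/(\tau+1))}$ at $\varphi_{\log(1+1/\tau)}(Z_\tau)$, which is bounded and predictable. So $|\eta_t|$ has conditional mean $O(t^{-u/2})$. The same estimate applies with $2^lt$ in place of $t$.

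On $\Gamma_t$, \eqref{eq:expand} and $\chi(Z_\tau)\to0$ imply
\[
|\chi(Z_{2t})|\le C_1\sum_{l\ge1}|\eta_{2^lt}|
\]
for a constant $C_1$. By Markov's inequality, there is a constant $R$ with the following property. Given the past at time $2t$, the event $\Gamma_t$ has probability at most $1/2$ whenever $|\chi(Z_{2t})|>Rt^{-u/2}$.

\emph{The noise reaches this threshold.} Let $t\to\infty$, with any deterministic starting points $Z_t=x_t\to0$. Doob's and Gronwall's inequalities give $\max_{t\le\tau\le2t}|Z_\tau|\to0$ in probability. Uniformly over these $\tau$, in probability, $A_\tau-(2t/\tau)^J\to0$. Likewise, $\tau^{1+u}$ times the conditional covariance of $\Delta_\tau$ tends to a diagonal matrix $S$. Its diagonal entries are positive exactly at the two pairs with exponent $u$.

After multiplication by $t^{u/2}$, the martingale increments in \eqref{eq:tel} are uniformly $O(t^{-u/2})$, and the sum of the remainders tends to zero in mean. A martingale array with uniformly vanishing increments, whose conditional covariances sum in probability to a constant matrix, is asymptotically normal \cite[Cor.~3.1]{HH}. Thus $t^{u/2}\eta_t$ converges in law to a centered Gaussian vector with covariance
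\[
\Sigma=\int_1^2(2/r)^JS\big((2/r)^J\big)^{\!\top}r^{-1-u}\,dr .
\]
Lemma~\ref{lem:unstable} gives $PSP^\top\ne0$. The integrand is continuous and positive semidefinite, so $P\Sigma P^\top\ne0$. Since $D\chi(0)=P$,
\[
\chi(Z_{2t})=\chi(\Phi x_t)+P\eta_t+o_{\Prob}(t^{-u/2}).
\]
A nondegenerate real Gaussian has unbounded support on both sides. So, whatever the deterministic shifts $\chi(\Phi x_t)$ are, the probability that $|\chi(Z_{2t})|>Rt^{-u/2}$ has a positive lower limit. We conclude that
\[
\limsup_{t\to\infty}\Prob(\Gamma_t\mid Z_t=x_t)<1 .
\]
But by L\'evy's zero-one law and the Markov property, almost every path in $\Gamma_T$ has $Z_t\to0$ and $\Prob(\Gamma_t\mid Z_t)\to1$. Hence $\Prob(\Gamma_T)=0$.
\end{proof}

\begin{theorem}\label{thm:cycle}
There is a strongly connected network with three states and the following properties. All agents but one are correctly specified, and one of the correctly specified agents can distinguish every pair of states. Nevertheless, some correctly specified agent $o$ satisfies
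\[
0<\liminf_{t\to\infty}\mu_{ot}(\theta^*)<\limsup_{t\to\infty}\mu_{ot}(\theta^*)<1
\]
with probability one.
\end{theorem}

\begin{proof}
Use the network above. Since $\Theta_o^\infty=\{1,3\}$, Theorem~\ref{thm:power} gives the outer inequalities and $\mu_{ot}(2)\to0$. It also shows that $\Psi_i(Z_t)(\theta)$ converges for every pair in $\mathcal P$ with exponent $1$. By \eqref{eq:avg}, the corresponding coordinates of $Y_t$ have positive limits. Moreover,
\[
\frac{\mu_{ot}(1)}{\mu_{ot}(3)}=\Big(\frac{Y_{b_1t}(1)}{Y_{b_1t}(3)}\Big)^{1/2}\Big(\frac{Y_{zt}(1)}{n_{zt}(3)}\Big)^{d/2}.
\]
If $\mu_{ot}(3)$ converges, then so does $Y_{b_1t}(1)$. Apply \eqref{eq:avg} successively to the agents $(1,1),\dots,(1,k)$, then to $b_2$, and then to $(2,1),\dots,(2,k)$. This shows that all of $Y_t$ converges, which has probability zero by Lemma~\ref{lem:noconv}.
\end{proof}

The example has the fewest states and the fewest misspecified agents possible. With two states, beliefs converge by Theorem~\ref{thm:generic}. With no misspecified agent, everyone learns by \cite{JAJ}.

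\begin{thebibliography}{99}

\bibitem{JMST} A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games Econ. Behav.}, vol.~76, 2012.

\bibitem{MTJ} P. Molavi, A. Tahbaz-Salehi, and A. Jadbabaie, ``A theory of non-Bayesian social learning,'' \emph{Econometrica}, vol.~86, 2018.

\bibitem{Berk} R. H. Berk, ``Limiting behavior of posterior distributions when the model is incorrect,'' \emph{Ann. Math. Statist.}, vol.~37, 1966.

\bibitem{NOU} A. Nedi\'c, A. Olshevsky, and C. A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

\bibitem{RC} P. Rodr\'iguez Farr\'es and J. Cerquides, ``Contagious misinterpretations: Social learning with shared interpretations,'' arXiv:2610.20381, 2026.

\bibitem{Nyarko} Y. Nyarko, ``Learning in mis-specified models and the possibility of cycles,'' \emph{J. Econ. Theory}, vol.~55, 1991.

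\bibitem{SAJ} R. Salhab, A. Ajorlou, and A. Jadbabaie, ``Social learning with sparse belief samples,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020.

\bibitem{JAJ} M. JafariNodeh, A. Ajorlou, and A. Jadbabaie, ``Belief samples are all you need for social learning,'' arXiv:2403.17174, 2024.

\bibitem{BBCL} M. Bena\"im, I. Benjamini, J. Chen, and Y. Lima, ``A generalized P\'olya's urn with graph based interactions,'' \emph{Random Struct. Algorithms}, vol.~46, 2015.

\bibitem{PR} B. Pires and R. A. Rosales, ``Multiple colour interacting urns on complete graphs,'' arXiv:2212.09397, 2022.

\bibitem{CH} Y. Couzini\'e and C. Hirsch, ``Weakly reinforced P\'olya urns on countable networks,'' arXiv:2010.03347, 2020.

\bibitem{Qin} S. Qin, ``Homogenization of weakly reinforced P\'olya urns on countable networks,'' arXiv:2610.11780, 2026.

\bibitem{Williams} D. Williams, \emph{Probability with Martingales}. Cambridge Univ. Press, 1991.

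\bibitem{HW} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Mach. Learn.}, vol.~32, 1998.

\bibitem{ACFO} D. Acemoglu, G. Como, F. Fagnani, and A. Ozdaglar, ``Opinion fluctuations and disagreement in social networks,'' \emph{Math. Oper. Res.}, vol.~38, 2013.

\bibitem{Pemantle} R. Pemantle, ``Nonconvergence to unstable points in urn models and stochastic approximations,'' \emph{Ann. Probab.}, vol.~18, 1990.

\bibitem{Benaim} M. Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}. Springer, 1999.

\bibitem{RT} O. Raimond and P. Tarr\`es, ``Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes,'' arXiv:2311.02978, 2023.

\bibitem{Shub} M. Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

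\end{thebibliography}
\end{document}
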